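# One Scalar Equation per Frequency Gives the Exact Generalisation Error of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) are mostly analysed through upper bounds, which say little about how two architectures compare on the same graph. Ayday, Sabanayagam and Ghoshdastidar (2025) obtained an *exact* generalisation error for linear GNNs viewed as graph filters. Their proof solves for the trained parameter, passes to its dual form, and evaluates bias and variance as traces of $n\times n$ matrices. We give a short, self-contained proof that never solves for the parameter. One directional derivative of the training objective gives a scalar equation for the prediction error at each graph frequency, and the theorem follows by squaring and summing. The argument holds for each admissible training set separately and removes the assumption that the parameter has uncorrelated coordinates.

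## 1 Introduction

Graph Neural Networks (GNNs), such as the graph convolutional network of Kipf and Welling (2017), predict node labels after propagating features along edges. Propagation amplifies some frequencies of the graph Laplacian and damps others (Balcilar et al., 2021), so a given architecture may suit one dataset and fail on another. Generalisation bounds (Verma and Zhang, 2019; Esser et al., 2021) cannot settle such comparisons, because a smaller bound need not mean a smaller error.

Ayday, Sabanayagam and Ghoshdastidar (2025), henceforth ASG, address this with an exact formula. Their main result, Theorem 3.3, writes the error of a linear GNN as a sum with one term per frequency. It underlies their study of misalignment, heterophily and attention. Although each term is a simple scalar, the derivation manipulates matrices until its last step. This raises two questions:

*Can each term be read directly from the training objective? If so, which of the assumptions does the formula need?*

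**Technical Contributions.** We prove the theorem of ASG using one derivative, the variance of a weighted sum, and Parseval's identity (Section 3 and Appendix B). No result of ASG and no risk formula for ridge regression is used. Table 1 lists the steps that are removed. Treating ridge regression one principal direction at a time is a classical idea (Hoerl and Kennard, 1970; Dhillon et al., 2013). Our contribution is to apply it to the optimality condition, with the direction scaled so that the unknown is the prediction error itself. Negative and vanishing frequency responses are then covered by the same equation. Appendix A discusses the closest earlier arguments.

**Table 1: Steps of the two proofs.**

| Task | ASG, Appendix C | This paper |
|---|---|---|
| Describe the estimator | Closed form, then $n\times n$ dual form | One directional derivative |
| Use covariance matching | Matrix identities for $H^\top H$ and $H^\top X$ | Two inner products agree |
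| Handle the split | Rescale the noise and average over splits | Keep the split fixed |
| Evaluate the error | Two trace computations, each citing a matrix inversion theorem | Square one scalar equation |
| Handle the prior | Assume uncorrelated coordinates | No cross-moments arise |

**Insights from the Proof.** Section 4 examines the remaining hypotheses. $(i)$ If the training and full covariances agree up to relative error $\delta$, the formula holds up to a factor $1+O(\delta)$, uniformly over filters. $(ii)$ The non-degeneracy of the latent features can be weakened, but cannot be omitted. Neither point is needed for the main proof.

## 2 Preliminaries

We recall the framework of ASG, written in terms of Laplacian eigenvectors.

**Notation.** The node set is $V$, with $|V|=n$. A signal $a\in\mathbb R^n$ has value $a(v)$ at node $v$. For nonempty $B\subseteq V$, put
$$
\langle a,b\rangle_B=\frac1{|B|}\sum_{v\in B}a(v)b(v),\qquad \|a\|_B^2=\langle a,a\rangle_B .
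$$
Without a subscript, inner products and vector norms are Euclidean and matrix norms are spectral. The column space of $X$ is $\operatorname{col}(X)$.

**Graph Data.** The normalised Laplacian is $L=U\Lambda U^\top$, with eigenvalues $\lambda_1,\dots,\lambda_n$ in any order. Let $q_1,\dots,q_n$ be the columns of $\sqrt n\,U$. They are orthonormal for $\langle\cdot,\cdot\rangle_V$. The observed node features form a matrix $Z\in\mathbb R^{n\times d}$.

**GNNs as graph filters.** A frequency response $g$ defines the convolution $S=Ug(\Lambda)U^\top$. A linear GNN with $\ell$ layers has representation $H=S^\ell Z$ and output $H\theta$.

**Statistical Framework.** The labels are $y=X\theta^\star+\epsilon$, where the latent features $X\in\mathbb R^{n\times d}$ are deterministic. The parameter $\theta^\star$ has finite second moments, and the noise has mean zero and covariance $\sigma^2I$. The parameter, the noise and the training set are independent. For an orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathbb R^d$,
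$$
X=\sum_{i=1}^d\sqrt{\lambda_i^\star}\;q_i\phi_i^\top,\qquad
Z=\sum_{i=1}^d\sqrt{(\Lambda_f)_i}\;q_i\phi_i^\top . \tag{1}
$$
As in Section 2 of ASG, the covariance of $X$ has $d$ nonzero eigenvalues, that is, $\lambda_1^\star,\dots,\lambda_d^\star>0$. Since $Sq_i=g(\lambda_i)q_i$, it follows that
$$
HH^\top=\sum_{i=1}^d\tilde\lambda_i\,q_iq_i^\top
\quad\text{and}\quad
\operatorname{col}(H)\subseteq\operatorname{col}(X),
\qquad\text{where }\tilde\lambda_i=g(\lambda_i)^{2\ell}(\Lambda_f)_i . \tag{2}
$$

**Learning Setup.** Labels are revealed on a set $T\subseteq V$ of $n_{\rm train}\ge1$ nodes. With $c=\sigma^2/n_{\rm train}$, the trained parameter $\hat\theta$ minimises
$$
J(\theta)=\|H\theta-y\|_T^2+c\,\|\theta\|^2 ,
$$
which is the objective of ASG divided by $n_{\rm train}$.

**Generalisation Error.** The error for a given split, and its average over the split, are
$$
R_H(T)=\mathbb E_{\epsilon,\theta^\star}\|H\hat\theta-X\theta^\star\|_V^2,\qquad R_H=\mathbb E_T\,R_H(T).
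$$

## 3 Generalisation Error in Fixed Design

ASG make two assumptions, of which we need only the first. Let $X_{\rm train}$ consist of the rows of $X$ indexed by $T$.

**Assumption 3.1 (Population Covariance Matrix).** The split satisfies $\frac1{n_{\rm train}}X_{\rm train}^\top X_{\rm train}=\frac1nX^\top X$.

Multiplying by $\alpha^\top$ on the left and $\beta$ on the right gives $\langle X\alpha,X\beta\rangle_T=\langle X\alpha,X\beta\rangle_V$. The assumption therefore says that
$$
\langle a,b\rangle_T=\langle a,b\rangle_V\qquad\text{for all }a,b\in\operatorname{col}(X). \tag{3}
$$
Their second assumption is that $\mathbb E[\langle\phi_i,\theta^\star\rangle\langle\phi_j,\theta^\star\rangle]=0$ for $i\ne j$. The following is their Theorem 3.3 without that assumption, and is proved in Appendix B.

**Theorem 3.2 (Generalisation Error of GNNs).** *In the framework of Section 2, every split $T$ satisfying Assumption 3.1 has*
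$$
R_H(T)=\sum_{i=1}^d\left(\frac{\tilde\lambda_ic}{\tilde\lambda_i+c}-\Big(\tilde\lambda_i-\lambda_i^\star\,\mathbb E\langle\phi_i,\theta^\star\rangle^2\Big)\frac{c^2}{(\tilde\lambda_i+c)^2}\right). \tag{4}
$$
*Consequently, $R_H$ equals the same sum for any random split satisfying Assumption 3.1. If $\tilde\lambda_i=c=0$, the $i$-th summand is read as $\lambda_i^\star\,\mathbb E\langle\phi_i,\theta^\star\rangle^2$.*

The proof rests on one equation. If $r_i$ and $s_i$ are the coefficients of the prediction error and of the noiseless target along $q_i$, then optimality of $\hat\theta$ in the direction $H^\top q_i$ reads
$$
(\tilde\lambda_i+c)\,r_i=\tilde\lambda_i\langle q_i,\epsilon\rangle_T-c\,s_i .
$$
The $i$-th summand of (4) is $\mathbb E\,r_i^2$.

**Remark 3.3 (Several Convolution Supports).** The proof uses $H$ only through (2), and $H$ may have any number of columns. It therefore also covers the concatenations $H=[C^{(1)}Z\ \cdots\ C^{(k)}Z]$ with $C^{(j)}=Ug_j(\Lambda)U^\top$, which ASG use for models such as ChebNet. For these, $\tilde\lambda_i=(\Lambda_f)_i\sum_jg_j(\lambda_i)^2$.

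## 4 Insights via the Proof: When Is the Formula Exact?

The proof applies (3) to signals produced by the GNN. This requires $(i)$ that the split is representative, and $(ii)$ that those signals lie in $\operatorname{col}(X)$. We consider each requirement in turn.

### 4.1 Random Splits: When Covariances Only Nearly Match

A uniformly drawn split will usually satisfy Assumption 3.1 only approximately. Let $M\in\mathbb R^{d\times d}$ have entries $M_{ij}=\langle q_i,q_j\rangle_T$, so that the assumption is $M=I$. Keeping $M$ in the scalar equations gives the following, proved in Appendix D.

**Corollary 4.1 (Generalisation Error under Approximate Matching).** *Let $\sigma>0$ and let $\bar R$ denote the right-hand side of (4). Every split with $\delta:=\|M-I\|<1$ satisfies*
$$
\frac{1-\delta}{(1+\delta)^2}\,\bar R\;\le\;R_H(T)\;\le\;\frac{1+\delta}{(1-\delta)^2}\,\bar R .
$$

ASG give an additive estimate in their Appendix D, with constants that depend on the covariance eigenvalues. The factors above do not depend on these eigenvalues, the filter, the depth or the noise level.

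### 4.2 Degenerate Features: Why the Inclusion Matters

Positivity of the $\lambda_i^\star$ is used only for the inclusion in (2). Theorem 3.2 thus remains true when some $\lambda_i^\star$ vanish, provided the corresponding $\tilde\lambda_i$ vanish too. This covers the homophily model in Section 4.2 of ASG, where $\lambda_i^\star=(\Lambda_f)_i$. Without the inclusion the formula can fail.

**Remark 4.2 (A Two-Node Example).** Take a single edge, with $q_1=(1,1)^\top$ and $q_2=(1,-1)^\top$. Let $\phi_1,\phi_2$ be the standard basis, and set
$$
(\lambda_1^\star,\lambda_2^\star)=(1,0),\quad \Lambda_f=I,\quad g\equiv1,\quad n_{\rm train}=\sigma=1,\quad \mathbb E[\theta^\star\theta^{\star\top}]=I .
$$
Both rows of $X$ equal $(1,0)$, so both splits satisfy Assumption 3.1. The rows of $H$ are orthogonal with squared length $2$. Hence the prediction is $\frac23y(v)$ at the training node $v$ and $0$ at the other node. The error is $\frac12\big(\frac19+\frac49+1\big)=\frac79$, whereas (4) gives $\frac12+\frac14=\frac34$.

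## 5 Conclusion

The exact generalisation error of a linear GNN follows from first-order optimality, one frequency at a time.

> **Key Theoretical Insights**
>
> 1. Covariance matching gives **one scalar equation per frequency** for the prediction error.
> 2. The formula holds for each admissible split and for **correlated priors**.
> 3. Approximate matching changes the error by a factor that is bounded uniformly over filters.

The argument still relies on the features sharing their singular vectors with the Laplacian, as in (1). Outside this model the frequencies interact, and (4) need not hold.

## Appendix A: Related Work

**Generalisation of GNNs.** Upper bounds have been obtained from stability (Verma and Zhang, 2019) and transductive Rademacher complexity (Esser et al., 2021; Martirosyan et al., 2026). Shi et al. (2024) compute the error of a linear graph convolution in the contextual stochastic block model. Ayday et al. (2026) survey these directions. The model and formula studied here are due to ASG, who follow the spectral teacher–student approach of Sollich (2001). Theirs is the only earlier proof of this theorem that we know.

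**Fixed Design Ridge Regression.** The principal component analysis of ridge regression goes back to Hoerl and Kennard (1970). The in-sample risk appears in Dhillon et al. (2013, Lemma 1) and, allowing misspecification, in Hsu et al. (2014, Proposition 1). Wu (2026, Proposition 3) gives a related decomposition for a well-specified graph filter fitted on a subset of nodes. Each of these solves for the estimator and then treats bias and variance separately.

One could also reach (4) from the classical formula. This requires splitting $X\theta^\star$ into a part in $\operatorname{col}(H)$ and a remainder, and checking that they are orthogonal on both $T$ and $V$. One then reparametrises the first part, transfers its risk from $T$ to $V$, and adds the remainder back. Appendix B needs neither this reduction nor the classical formula.

**Stability under Sampling.** Measuring a sample by the distance of its whitened Gram matrix from the identity is standard (Cohen et al., 2013; Hsu et al., 2014). Corollary 4.1 applies that idea to our scalar equations.

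## Appendix B: Proof of Theorem 3.2

Fix a split $T$ satisfying Assumption 3.1. The prediction error $r=H\hat\theta-X\theta^\star$ lies in $\operatorname{col}(X)$ by (2). For $i\le d$, write
$$
r_i=\langle q_i,r\rangle_V,\qquad s_i=\langle q_i,X\theta^\star\rangle_V=\sqrt{\lambda_i^\star}\,\langle\phi_i,\theta^\star\rangle .
$$
The direction $w=\frac1nH^\top q_i$ satisfies
$$
Hw=\tilde\lambda_iq_i\in\operatorname{col}(X),\qquad \langle w,\hat\theta\rangle=\langle q_i,H\hat\theta\rangle_V=r_i+s_i .
$$
The derivative of $J$ along $w$ vanishes at $\hat\theta$. Since $H\hat\theta-y=r-\epsilon$, this says
$$
\langle Hw,r\rangle_T+c\,(r_i+s_i)=\eta_i,\qquad\text{where }\eta_i:=\langle Hw,\epsilon\rangle_T . \tag{5}
$$
By (3), $\langle Hw,r\rangle_T=\langle Hw,r\rangle_V=\tilde\lambda_ir_i$. Hence
$$
(\tilde\lambda_i+c)\,r_i=\eta_i-c\,s_i . \tag{6}
$$
The term $\eta_i$ has mean zero and is independent of $s_i$. Its variance is $\frac{\sigma^2}{n_{\rm train}}\|Hw\|_T^2=c\tilde\lambda_i^2$, again by (3). Squaring (6) and taking expectations gives
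$$
\mathbb E\,r_i^2=\frac{c\tilde\lambda_i^2+c^2\,\mathbb E s_i^2}{(\tilde\lambda_i+c)^2}
=\frac{\tilde\lambda_ic}{\tilde\lambda_i+c}-\big(\tilde\lambda_i-\mathbb E s_i^2\big)\frac{c^2}{(\tilde\lambda_i+c)^2}.
$$
(If $\tilde\lambda_i=c=0$, then $\|w\|^2=\tilde\lambda_i=0$, so $r_i=-s_i$, in agreement with the stated convention.)

Finally, $r$ lies in the span of $q_1,\dots,q_d$, so Parseval's identity gives $R_H(T)=\sum_{i=1}^d\mathbb E\,r_i^2$, which is (4). The sum does not depend on $T$, so it also equals $R_H$. $\qquad\blacksquare$

## Appendix C: Remark on the Random Split

ASG average over a uniformly random split while imposing Assumption 3.1. This can be read in three ways, and the proof covers all of them.

**The assumption holds for every split.** Theorem 3.2 applies directly. This reading is restrictive when $n_{\rm train}<n$. Exchanging one training node for a test node shows that all rows $x_v$ of $X$ have the same outer product $x_vx_v^\top$, so $X$ has rank at most one.

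**The split is conditioned on the assumption.** Theorem 3.2 again applies directly, since it places no condition on the distribution over admissible splits.

**The assumption is substituted into the estimator.** In their Appendix D.3, ASG identify $R_H$ with the error of an idealised estimator, which solves
$$
(H^\top H+nc\,I)\,\hat\theta=H^\top\Big(X\theta^\star+\tfrac{n}{n_{\rm train}}I_T\,\epsilon\Big).
$$
Here $I_T$ is the diagonal indicator matrix of an unconditioned uniform split. Multiplying by $w^\top/n$ gives (6). Each node is equally likely to lie in $T$, so $\mathbb E\,\eta_i^2=c\,\mathbb E_T\|Hw\|_T^2=c\|Hw\|_V^2=c\tilde\lambda_i^2$. The rest of Appendix B is unchanged, with expectations also taken over $T$.

## Appendix D: Proof of Corollary 4.1

Equation (5) does not use Assumption 3.1. Put $\rho=(r_1,\dots,r_d)^\top$ and $z_i=(\eta_i-cs_i)/(\tilde\lambda_i+c)$. Since $\langle Hw,r\rangle_T=\tilde\lambda_i(M\rho)_i$, equation (5) becomes
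$$
z_i-r_i=\frac{\tilde\lambda_i}{\tilde\lambda_i+c}\,\big((M-I)\rho\big)_i .
$$
Thus $\|z-\rho\|\le\delta\|\rho\|$, and so $(1-\delta)\|\rho\|\le\|z\|\le(1+\delta)\|\rho\|$. As $R_H(T)=\mathbb E\|\rho\|^2$, we obtain
$$
\frac{\mathbb E\|z\|^2}{(1+\delta)^2}\le R_H(T)\le\frac{\mathbb E\|z\|^2}{(1-\delta)^2}.
$$
The variance of $\eta_i$ is now $c\tilde\lambda_i^2M_{ii}$, and $|M_{ii}-1|\le\delta$. Therefore
$$
\mathbb E\|z\|^2=\sum_{i=1}^d\frac{c\tilde\lambda_i^2M_{ii}+c^2\,\mathbb Es_i^2}{(\tilde\lambda_i+c)^2}\in\big[(1-\delta)\bar R,\ (1+\delta)\bar R\big].
$$
Combining the last two displays proves the corollary. $\qquad\blacksquare$
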